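\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,booktabs}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\T}{\top}
\newcommand{\Od}{\mathrm O(d)}
\newcommand{\one}{\mathbf 1}
\newcommand{\ep}{\varepsilon}
\newcommand{\dF}{\mathrm d_F}
\newcommand{\sA}{\mathsf A}
\newcommand{\sE}{\mathsf E}
\newcommand{\sG}{\mathsf G}
\newcommand{\sJ}{\mathsf J}
\newcommand{\sK}{\mathsf K}
\newcommand{\sS}{\mathsf S}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\sk}{skew}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\conv}{conv}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
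\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[NS-RGS beyond Gaussian noise]{NS-RGS beyond Gaussian Noise: One Newton--Schulz Step Solves Orthogonal Group Synchronization at the Optimal Noise Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
NS-RGS is a Riemannian gradient method for synchronizing $n$ orthogonal $d\times d$ matrices in which Newton--Schulz steps take the place of the retraction. Its known guarantee requires i.i.d.\ Gaussian noise of level $\sigma\lesssim\sqrt{n/d}/(\sqrt d+\sqrt{\log n})$ and nearly exact retractions. We prove a convergence theorem for general independent noise blocks. With one Newton--Schulz step per iteration, the iterates converge linearly to the exact least squares estimator, and the semidefinite relaxation is tight. The admissible noise level is $\sigma\lesssim\sqrt n/(\sqrt d+\sqrt{\log n})$, which gains a factor $\sqrt d$ and is the optimal order for blockwise recovery. For $d\le\exp(n^{1/4})$ this level is reached by sub-Gaussian blocks with arbitrarily dependent entries, and by independent entries with any bounded moment of order above four. The exponent four cannot be lowered. Missing data and random outliers are also covered. In place of leave-one-out sequences, the proof constructs a random submultiplicative norm that dominates the blockwise operator norm and in which the noise is a small operator.
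\end{abstract}

\maketitle

\noindent Keywords: group synchronization, Newton--Schulz iteration, Riemannian optimization, universality, cumulants

\section{Introduction}

\subsection{Group synchronization}
In imaging and robotics one often needs the absolute orientations of $n$ objects when only their relative orientations can be measured. In \emph{orthogonal group synchronization} the unknowns are $Z_1,\dots,Z_n\in\Od$ and the data are
\begin{equation}\label{eq:model}
A_{ij}=Z_iZ_j^\T+\Delta_{ij}\in\R^{d\times d},\qquad \Delta_{ji}=\Delta_{ij}^\T,\qquad \Delta_{ii}=0,
\end{equation}
where the blocks $\Delta_{ij}$, $i<j$, are independent. The least squares estimator solves
\begin{equation}\label{eq:ls}
\min_{X_1,\dots,X_n\in\Od}\ \frac12\sum_{i\ne j}\|X_iX_j^\T-A_{ij}\|_F^2 .
\end{equation}
This amounts to maximizing $\langle A,XX^\T\rangle$, and so it has the semidefinite relaxation
\begin{equation}\label{eq:sdp}
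\max\{\langle A,\Theta\rangle:\ \Theta\succeq0,\ \Theta_{ii}=I_d\text{ for all }i\}.
\end{equation}

Peng, Han, Chen and Huang \cite{PHCH} proposed the method NS-RGS for \eqref{eq:ls}. After a spectral initialization it uses only matrix products. Their main result \cite[Theorem 3.1]{PHCH} concerns $\Delta_{ij}=\sigma W_{ij}$ with standard Gaussian $W_{ij}$. If every retraction is computed to Frobenius accuracy $\bar e_F\le10^{-4}$, it states that with high probability
\begin{equation}\label{eq:old}
\sigma\le\frac{c_0\sqrt{n/d}}{\sqrt d+10\sqrt{\log n}}
\quad\Longrightarrow\quad
\dF(X^t,Z)\le2^{-t}\dF(X^0,Z)+56\bar e_F+8c_0\sqrt n\quad(t\le n^{10}).
\end{equation}
This leaves four gaps. The noise must be Gaussian. Its level is a factor $\sqrt d$ below the statistical limit. The accuracy criterion is met with about $\log\log(nd)$ inner steps, whereas the experiments in \cite{PHCH} use one. Finally, \eqref{eq:old} does not say that the iterates converge or that they solve \eqref{eq:ls}. We close all four gaps.

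\subsection{Related work}
Zhong and Boumal \cite{ZB} used leave-one-out sequences to analyze the generalized power method (GPM) for phase synchronization. Ling \cite{Ling} extended their argument to $\Od$. For Gaussian noise of the order in \eqref{eq:old}, he proved that \eqref{eq:sdp} is tight and that the GPM converges linearly to the solution of \eqref{eq:ls}. To our knowledge this is the largest published noise range for solving \eqref{eq:ls} with general $d$. Two of the problems posed in \cite[Section 3]{Ling} are to remove the factor $\sqrt d$ and to treat blockwise independent sub-Gaussian noise and the corruption model of Wang and Singer \cite{WS}. The obstacle to the first, identified there, is to prove contraction in a distance based on the operator norm. Zhu, Wang and So \cite{ZWS} allow general noise under deterministic conditions. For Gaussian noise and sampling rate $p$ their conditions give $\sigma\lesssim n^{1/4}p^{1/2}/d$.

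Estimation errors are better understood. Blockwise bounds for the spectral estimator hold for Gaussian noise with $\sigma\lesssim\sqrt n/(\sqrt d+\sqrt{\log n})$ \cite{LingSpec}, but that estimator does not solve \eqref{eq:ls}. Error bounds for the GPM appear in \cite{LYS}, the exact minimax risk in \cite{GZ}, and an expansion of the least squares estimator under Gaussian noise in \cite{ZL}. Recent work treats random initialization for $d=3$ and Gaussian noise \cite{ZC}, and the landscape of low-rank factorizations when \eqref{eq:sdp} is tight \cite{Ling26}. For general objectives on the Stiefel manifold, methods without exact retractions are studied in \cite{AP,XGA}. Su and Huang \cite{SH} analyze a gradient method with one Newton--Schulz step in that setting.

Our proof borrows several ideas. Expanding an iterative algorithm in trees is a standard route to universality \cite{BLM,JP,GJKP}. Entrywise bounds on logarithmically many powers of a noise matrix are used for eigenvectors in \cite{EBW}. Comparison of a random matrix with a Gaussian one through cumulants is developed by Brailovskaya and van Handel \cite{BvH}. Building a norm from a bounded semigroup goes back to Rota and Strang \cite{RS}. The dual certificate is that of \cite{BBS,Ling}.

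\subsection{Our contributions}
\begin{itemize}
\item \emph{General noise with optimal dependence on $d$.} Theorem \ref{th:main} uses only the mean, the covariance and the moments of the norm of each block. No invariance or identical distribution is needed. With NS-RGS as the algorithm, it answers the two questions of \cite{Ling} mentioned above.
\item \emph{Exact convergence with one inner step.} The iterates converge to the global minimizer of \eqref{eq:ls}. There is no accuracy criterion, time horizon or error floor. The contraction factor is proportional to the noise level, and the error of the limit is determined to first order.
\item \emph{A replacement for leave-one-out analysis.} We bound all noncommutative tree polynomials of the noise at once and turn these bounds into a norm. In that norm the analysis of the algorithm is a short deterministic computation.
\end{itemize}

\subsection{Notations}
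Throughout, $n\ge2$, $d\ge1$ and $\ell=\lceil\log(nd)\rceil$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. For $X=(X_1;\dots;X_n)\in\R^{nd\times d}$ we put
\[
\|X\|_\infty=\max_i\|X_i\|,\qquad \dF(X,Y)=\min_{Q\in\Od}\|X-YQ\|_F .
\]
For a square matrix $M$, $\sk M=(M-M^\T)/2$, and $\sgn M$ is the orthogonal polar factor. Both maps act blockwise on $\R^{nd\times d}$. The covariance of a random matrix is that of its vectorization. The letters $c,C$ and the symbols $\lesssim$, $O(\cdot)$ refer to positive absolute constants.

\section{Algorithm and interpretation}

\subsection{The Newton--Schulz iteration}
One Newton--Schulz step \cite{Higham} is $\mathcal S(F)=\frac12F(3I_d-F^\T F)$. With $D(F)=F^\T F-I_d$, direct multiplication gives
\begin{equation}\label{eq:ns}
\mathcal S(F)=F-\tfrac12F\,D(F),\qquad D(\mathcal S(F))=-\tfrac34D(F)^2+\tfrac14D(F)^3 .
\end{equation}
If $\|D(F)\|<1$, each step preserves the polar factor, so the iterates $\mathcal S^k(F)$ converge to $\sgn F$. We write $\mathcal S^\infty=\sgn$.

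\subsection{Riemannian gradient synchronization with inexact iteration}
Let the columns of $Y\in\R^{nd\times d}$ be orthonormal eigenvectors for the $d$ largest eigenvalues of $A=[A_{ij}]$. NS-RGS \cite[Algorithm 2]{PHCH} starts at $X^0=\sgn Y$ and computes, for all $i$,
\begin{equation}\label{eq:alg}
\begin{aligned}
G_i^t&=\sum\nolimits_{j\ne i}(X_i^t-A_{ij}X_j^t),\\
F_i^t&=X_i^t-\frac{\mu_t}2\big(G_i^t-X_i^t(G_i^t)^\T X_i^t\big),\\
X_i^{t+1}&=\mathcal S^{k_t}(F_i^t).
\end{aligned}
\end{equation}
The main case is $\mu_t=1/n$ and $k_t=1$. The iterates are then not orthogonal. However, their distance from the group is of second order in the previous step, and it disappears as the method converges.

\section{Main results}

We describe the noise by numbers $\beta,\sigma,\tau\ge0$ and $0\le\nu\le L$ such that, for all $i<j$:
\begin{itemize}
\item[(A1)] $\|\E\Delta_{ij}\|\le\beta$.
\item[(A2)] $\Cov(\Delta_{ij})=\Sigma_{ij}+\Cov(B_{ij})$, where $0\preceq\Sigma_{ij}\preceq\sigma^2I_{d^2}$ and $B_{ij}$ is some centered random $d\times d$ matrix with $\E\|B_{ij}\|^2\le\tau^2$.
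\item[(A3)] $\E\|\Delta_{ij}-\E\Delta_{ij}\|^k\le k!\,\nu^2L^{k-2}$ for all integers $k\ge2$.
\end{itemize}
If all blocks are Gaussian, (A3) is waived and we set $\nu=L=0$. In (A2), $\sigma$ measures noise that is spread over many directions. The parameter $\tau$ accommodates noise concentrated in a few directions, such as that caused by missing data. Define
\begin{equation}\label{eq:delta}
\delta=\beta+\sigma\,\frac{\sqrt d+\sqrt\ell}{\sqrt n}+\tau\sqrt{\frac\ell n}+\Big(\frac{\nu^2L\ell^2}{n^2}\Big)^{1/3}+\frac{L\ell}n ,
\qquad
\Omega_i=\sk\Big(\frac1n\sum_{j}Z_i^\T\Delta_{ij}Z_j\Big).
\end{equation}

\begin{theorem}\label{th:main}
There are absolute constants $c,C>0$ with the following property. Fix $Z\in\Od^n$ and $\gamma\in(0,1]$, and assume {\rm(A1)--(A3)} with $\delta\le c\gamma^2$. With probability at least $1-(nd)^{-10}$, the following hold simultaneously for all choices of $\mu_t\in[\gamma/n,(2-\gamma)/n]$ and $k_t\in\{1,2,\dots,\infty\}$ in \eqref{eq:alg}.
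\begin{itemize}
\item[(a)] The iterates converge to some $\hat X\in\Od^n$, and for every $t\ge0$
\[
\|X^t-\hat X\|_\infty\le\frac{C\delta}\gamma\Big(1-\gamma+\frac{C\delta}\gamma\Big)^t .
\]
\item[(b)] The minimizers of \eqref{eq:ls} are exactly the matrices $\hat XQ$ with $Q\in\Od$, and $\hat X\hat X^\T$ is the unique solution of \eqref{eq:sdp}.
\item[(c)] With $Q=\sgn(Z^\T\hat X)$,
\begin{gather*}
\|\hat X-ZQ\|_\infty\le C\delta,\qquad \max_i\|\hat X_i-Z_i(I_d+\Omega_i)Q\|\le C\delta^2,\\
\big|\dF(\hat X,Z)-\|\Omega\|_F\big|\le C\delta\|\Omega\|_F .
\end{gather*}
\end{itemize}
In particular, for $\mu_t=1/n$ and one Newton--Schulz step per iteration,
\begin{equation}\label{eq:new}
\dF(X^t,Z)\le\sqrt{nd}\,(C\delta)^{t+1}+(1+C\delta)\|\Omega\|_F\qquad\text{for all }t\ge0 .
\end{equation}
\end{theorem}

The theorem remains true when $\delta$ is replaced by an upper bound. For many noise laws this bound can be taken to be a constant multiple of
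\[
\delta_*=\sigma\,(\sqrt d+\sqrt{\log n})/\sqrt n .
\]

\begin{corollary}\label{cor:univ}
Let $\Delta_{ij}=\sigma W_{ij}$, $i<j$, with independent centered blocks. Theorem \ref{th:main} holds with $C\delta_*$ in place of $\delta$ in each of the following cases.
\begin{itemize}
\item[(i)] The blocks are Gaussian and $\Cov(W_{ij})\preceq I_{d^2}$.
\item[(ii)] $d\le\exp(n^{1/4})$, and $\E\exp\langle W_{ij},M\rangle\le\exp(\|M\|_F^2/2)$ for all $M\in\R^{d\times d}$.
\item[(iii)] $d\le\exp(n^{1/4})$, and the entries $w$ of each block are independent with $\E w^4\le1$. In this case the failure probability increases by $\PP(\max|w|>\sqrt{nd}/\ell^2)$, the maximum being over all entries of all blocks.
\end{itemize}
\end{corollary}

If $\E|w|^a\le m_a$ for some $a>4$, the additional probability in (iii) is at most $m_a\ell^{2a}(nd)^{2-a/2}$, which tends to zero.

\begin{corollary}\label{cor:missing}
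Let each pair be observed independently with probability $p$, and set the unobserved blocks to zero.
\begin{itemize}
\item[(i)] Suppose that an observed block is $Z_iZ_j^\T+\sigma W_{ij}$, where $W_{ij}$ obeys the exponential moment bound in Corollary \ref{cor:univ}{\rm(ii)}, and that $np\ge\ell$. After the off-diagonal data are divided by $p$, Theorem \ref{th:main} applies with
\[
\delta\lesssim\sqrt{\frac\ell{np}}+\sigma\,\frac{\sqrt d+\sqrt\ell}{\sqrt{np}}+\sigma\sqrt d\,\Big(\frac\ell{np}\Big)^{2/3}.
\]
The last term can be omitted if $np\ge\ell^4$.
\item[(ii)] Suppose that an observed block is $Z_iZ_j^\T$ with probability $q$ and an independent Haar orthogonal matrix otherwise, and that $np\ge\ell^4$. After the off-diagonal data are divided by $pq$, Theorem \ref{th:main} applies with
\[
\delta\lesssim\sqrt{\frac{1+\ell/d}{npq^2}}+\sqrt{\frac\ell{npq}} .
\]
For $\gamma=1$ it therefore suffices that $npq^2\ge C(1+d^{-1}\log n)$.
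\end{itemize}
\end{corollary}

Neither the rate $\delta_*$ nor the exponent four can be improved.

\begin{proposition}\label{pr:lower}
{\rm(i)} Let the $W_{ij}$ be standard Gaussian, $\sigma>0$, $d\ge2$ and $n\ge16$. For every estimator $\tilde X$ there is a $Z\in\Od^n$ for which, with probability at least $1/2$,
\[
\min_{Q\in\Od}\|\tilde X-ZQ\|_\infty\ge c\min\{1,\delta_*\}.
\]
{\rm(ii)} Let $d=1$ and $2<a<4$, and let the $W_{ij}$ be symmetric with $\PP(|W_{ij}|>x)=x^{-a}$ for $x\ge1$. Take $\sigma=n^{1/2-\theta}$ with $0<\theta<2/a-1/2$. Then $\delta_*\to0$, but with probability at least $1/2-o(1)$ neither $Z$ nor $-Z$ minimizes \eqref{eq:ls}.
\end{proposition}

The corollaries and the proposition are proved in Section \ref{sec:cor}.

\begin{remark}\label{re:compare}
In the model of \cite{PHCH}, the noise condition becomes $\sigma\le c\sqrt n/(\sqrt d+\sqrt{\log n})$ for all $n$ and $d$. The factor $1/2$ in \eqref{eq:old} becomes $C\delta_*$. The last term of \eqref{eq:old} is at least $8\sigma\sqrt d(\sqrt d+10\sqrt{\log n})$, while in \eqref{eq:new}
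\[
\E\|\Omega\|_F^2=\frac{n-1}n\cdot\frac{\sigma^2d(d-1)}2 .
\]
This is the Gaussian minimax constant found in \cite{GZ}, and the identity holds for any centered noise with covariance $\sigma^2I_{d^2}$. The range of step sizes in Theorem \ref{th:main} confirms a remark made without proof in \cite[Section 3]{PHCH}.
\end{remark}

\begin{remark}
If nothing is known about the covariance, (A3) allows the choice $\sigma=0$, $B_{ij}=\Delta_{ij}-\E\Delta_{ij}$ and $\tau=\sqrt2\nu$. The cube root in \eqref{eq:delta} is a weighted geometric mean of $\nu\sqrt{\ell/n}$ and $L\ell/n$. Hence $\delta\lesssim\beta+\nu\sqrt{\ell/n}+L\ell/n$. This is the bound that the matrix Bernstein inequality gives for a single average $\frac1n\sum_j\Delta_{ij}Z_j$.
\end{remark}

\section{Numerical comparison}
We ran no new experiments, but part (c) can be compared with published ones. For standard Gaussian noise and sampling rate $p$, the relative error $\|ZZ^\T-\hat X\hat X^\T\|_F/\|ZZ^\T\|_F$ equals $\sqrt{2/(nd)}\,\|\Omega\|_F$ to first order. Replacing $\|\Omega\|_F^2$ by its mean suggests the value $\sigma\sqrt{(d-1)/(np)}$. The table gives this value and, in parentheses, the one reported in \cite[Table 1]{PHCH} for one-step NS-RGS with $n=500$ and $d=25$. It is only an illustration, since we do not track the constant $c$.
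\begin{center}
\begin{tabular}{lccc}
\toprule
&$\sigma=0.02$&$\sigma=0.1$&$\sigma=0.2$\\
\midrule
$p=1$&0.00438 (0.00438)&0.0219 (0.0219)&0.0438 (0.0438)\\
$p=0.8$&0.00490 (0.00490)&0.0245 (0.0245)&0.0490 (0.0491)\\
$p=0.5$&0.00620 (0.00621)&0.0310 (0.0311)&0.0620 (0.0621)\\
\bottomrule
\end{tabular}
\end{center}

\section{Proofs}
The substitution $X_i\mapsto Z_i^\T X_i$, $A_{ij}\mapsto Z_i^\T A_{ij}Z_j$ preserves \eqref{eq:ls}, \eqref{eq:sdp} and \eqref{eq:alg}. It also preserves (A1)--(A3), because $M\mapsto Z_i^\T MZ_j$ is an isometry for both matrix norms. We therefore assume that $Z=\one:=(I_d;\dots;I_d)$. We also assume $\delta>0$, since otherwise the noise vanishes and the claims are immediate.

We regard $\mathcal B=\R^{nd\times d}$ as an algebra with unit $\one$, product $(XY)_i=X_iY_i$ and involution $(X^*)_i=X_i^\T$. An $nd\times nd$ matrix $\sK$ acts on $\mathcal B$ by matrix multiplication, written $\sK[X]$. Put
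\[
\sJ=\one\one^\T/n,\qquad \sE=[\Delta_{ij}]/n,\qquad \sA=A/n=\sJ+\sE .
\]
The matrix $\sJ$ replaces each block by the average of all blocks. It is an orthogonal projector of rank $d$, and it commutes with $*$.

\begin{definition}
A norm $|\cdot|$ on $\mathcal B$ is \emph{$\ep$-adapted} if $|\one|=1$ and, for all $X,Y\in\mathcal B$,
\[
\|X\|_\infty\le|X|=|X^*|,\qquad|XY|\le|X||Y|,\qquad|\sJ[X]|\le|X|,\qquad|\sE[X]|\le\ep|X| .
\]
\end{definition}

The norm $\|\cdot\|_\infty$ has all these properties except the last. We first show what an adapted norm gives, and then construct one.

\subsection{Error contraction}
For $X\in\mathcal B$ let
\[
R(X)=X-\sA[X],\qquad P(X)=\tfrac12\big(R(X)-XR(X)^*X\big),\qquad D(X)=X^*X-\one .
\]
Since $A_{ii}=I_d$, we have $G^t=nR(X^t)$. Thus \eqref{eq:alg} reads $X^{t+1}=\mathcal S^{k_t}(X^t-n\mu_tP(X^t))$. This map commutes with right multiplication by a matrix in $\Od$. We measure progress by the residual
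\[
r(X)=|P(X)|+|D(X)| .
\]

\begin{lemma}\label{le:contract}
There are absolute constants $c_1>0$ and $C_1\ge1$ such that the following holds. Let $|\cdot|$ be $\ep$-adapted, $\ep\le\eta\le c_1$ and $|X-\one|\le\eta$. For $\alpha\in[0,2]$ and $1\le k\le\infty$ put $X^+=\mathcal S^k(X-\alpha P(X))$. Then $|R(X)|\le4\eta$ and
\[
r(X)\le C_1\eta,\qquad|X^+-X|\le C_1r(X),\qquad r(X^+)\le\big(|1-\alpha|+C_1\eta\big)r(X).
\]
\end{lemma}
\begin{proof}
This is done in Section \ref{sec:contract}.
\end{proof}

\subsection{Trees and the adapted norm}
A \emph{tree} is a formal expression built from the symbol $\one$ by finitely many of the operations
\[
(T,T')\mapsto TT',\qquad T\mapsto T^*,\qquad T\mapsto\sJ[T],\qquad T\mapsto\square[T].
\]
Its \emph{degree} $m$ is the number of boxes. Filling the boxes with $nd\times nd$ matrices gives an element $T(\sK_1,\dots,\sK_m)\in\mathcal B$ that is linear in each $\sK_j$. We write $T(\sK)$ when all boxes contain $\sK$. For example, $\sE[\,\sE[\one]^*\,\sE[\one]\,]$ is the value at $\sE$ of a tree of degree three.

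The next lemma contains all the probability needed for Theorem \ref{th:main}.

\begin{lemma}\label{le:trees}
There is an absolute constant $C_2$ such that, with probability at least $1-(nd)^{-10}$, we have $\|\sE\|\le C_2\delta$ and $\|T(\sE)\|_\infty\le(C_2\delta)^m$ for every tree $T$ of degree $m\le2\ell$.
\end{lemma}
\begin{proof}
This is done in Section \ref{sec:trees}.
\end{proof}

\begin{lemma}\label{le:norm}
On the event of Lemma \ref{le:trees} there is an $\ep$-adapted norm with $\ep=2C_2\delta$.
\end{lemma}
\begin{proof}
Write $\bar T=T(\sE/\ep)$. We claim that every tree satisfies $\|\bar T\|_\infty\le1$, and that every tree of degree $m\ge\ell$ satisfies $\|\bar T\|_F\le1$.

If $m\le2\ell$, then $\|\bar T\|_\infty\le2^{-m}$. Both assertions follow, because $\|\cdot\|_F\le\sqrt{nd}\,\|\cdot\|_\infty$ and $\sqrt{nd}\le2^\ell$. For $m>2\ell$ it suffices to prove $\|\bar T\|_F\le1$, and we induct on the number of operations. If the last operation is $*$, $\sJ$ or a box, its argument has degree at least $\ell$, and the operation does not increase the Frobenius norm. If it is a product, one factor has degree at least $\ell$, and we use
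\begin{equation}\label{eq:ideal}
\|XY\|_F\le\min\{\|X\|_\infty\|Y\|_F,\ \|X\|_F\|Y\|_\infty\}.
\end{equation}
This proves the claim.

Let $\mathcal K$ be the union of the Frobenius unit ball and the set of all $\bar T$. By the claim, $\mathcal K$ lies in the unit ball of $\|\cdot\|_\infty$. It is stable under $*$, $\sJ$ and $\sE/\ep$, and by \eqref{eq:ideal} it is stable under products. The closed convex hull of $\mathcal K\cup(-\mathcal K)$ inherits these properties and has nonempty interior. It is therefore the unit ball of a norm. Since $\one\in\mathcal K$, this norm is $\ep$-adapted.
\end{proof}

\subsection{Spectral initialization}
Let $|\cdot|$ be adapted. If $S=S^*$ and $|S-\one|\le1/2$, the binomial series shows that the blockwise inverse square root satisfies $|S^{-1/2}-\one|\le|S-\one|$. Since $\sgn V=V(V^*V)^{-1/2}$, it follows that
\begin{equation}\label{eq:sgn}
|V-\one|\le1/5\quad\Longrightarrow\quad|\sgn V-\one|\le4|V-\one| .
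\end{equation}

\begin{lemma}\label{le:init}
Let $|\cdot|$ be $\ep$-adapted and $\|\sE\|\le\ep\le c$. Then all blocks of $Y$ are invertible, and $|X^0Q_0-\one|\le C_3\ep$ for some $Q_0\in\Od$ and an absolute constant $C_3\ge1$.
\end{lemma}
\begin{proof}
On the closed set $\{H:\sJ[H]=0,\ |H|\le3\ep\}$ consider
\[
\Psi(H)=\sE[\one+H]-(\one+H)\,\sJ\sE[\one+H].
\]
The element $\sJ\sE[\one+H]$ has equal blocks and $\sJ[\one+H]=\one$, so $\sJ[\Psi(H)]=0$. For $\ep\le1/20$ we have $|\Psi(H)|\le\ep(1+3\ep)(2+3\ep)\le3\ep$, and $\Psi$ is $4\ep$-Lipschitz. Let $H$ be its fixed point and $U=\one+H$. Then
\[
\sA[U]=\one+\sE[U]=U(\one+\sJ\sE[U])=UM
\]
for a $d\times d$ matrix $M$ with $\|M-I_d\|\le2\ep$. The matrix $U$ has rank $d$. Its range is thus an invariant subspace of $\sA$ with eigenvalues at least $1-2\ep$. By Weyl's inequality, only $d$ eigenvalues of $\sA$ exceed $\ep$. Hence $U$ and $Y$ have the same range, and for some $Q_0\in\Od$
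\[
\sqrt n\,YQ_0=U\,\big(\sJ[U^*U]\big)^{-1/2}.
\]
The right side is within $O(\ep)$ of $\one$ in the adapted norm. Now apply \eqref{eq:sgn}.
\end{proof}

\subsection{Proof of Theorem \ref{th:main}}
We work on the event of Lemma \ref{le:trees} with the norm of Lemma \ref{le:norm}. Neither depends on $\mu_t$ or $k_t$. By equivariance we may take $Q_0=I_d$ in Lemma \ref{le:init}. Lemma \ref{le:contract} then gives $r(X^0)\le C_1C_3\ep$.

\emph{Part (a).} Put $\eta=(1+2C_1^2)C_3\ep/\gamma$ and $\rho=1-\gamma+C_1\eta$. If $c$ is small enough, then $\eta\le\min\{c_1,1/10\}$ and $\rho\le1-\gamma/2$. Suppose that $|X^s-\one|\le\eta$ for all $s\le t$. Lemma \ref{le:contract} gives $r(X^s)\le\rho^sr(X^0)$ for $s\le t+1$, and
\[
|X^{t+1}-\one|\le C_3\ep+C_1\sum_{s\le t}r(X^s)\le C_3\ep+2C_1^2C_3\ep/\gamma\le\eta .
\]
By induction these bounds hold for all $t$. Summing the increments from time $t$ on shows that $X^t$ converges to some $\hat X$, with $|X^t-\hat X|\le\eta\rho^t$. Moreover $|\hat X-\one|\le\eta$ and $r(\hat X)=0$. In particular $\hat X\in\Od^n$.

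\emph{Part (b).} Let $R=R(\hat X)$. The equation $P(\hat X)=0$ gives $R\hat X^*=\hat XR^*$, so $\Lambda=\one-R\hat X^*$ has symmetric blocks. The symmetric matrix $\sS=\operatorname{diag}(\Lambda_1,\dots,\Lambda_n)-\sA$ satisfies
\[
\sS[\hat X]=0,\qquad\|\sS-(I_{nd}-\sJ)\|\le\|R\|_\infty+\|\sE\|\le5\eta<1 .
\]
Thus $\sS$ has at least $nd-d$ positive eigenvalues. It follows that $\sS\succeq0$ and that its kernel is the range of $\hat X$. For $\Theta$ feasible in \eqref{eq:sdp},
\[
\langle\sA,\Theta\rangle=\sum_i\tr\Lambda_i-\langle\sS,\Theta\rangle\le\sum_i\tr\Lambda_i .
\]
Equality holds exactly when $\Theta=\hat XM\hat X^\T$ for some $M$, and then $\Theta_{11}=I_d$ forces $M=I_d$. So $\hat X\hat X^\T$ is the unique solution of \eqref{eq:sdp}. The minimizers of \eqref{eq:ls} are the $X\in\Od^n$ with $XX^\T=\hat X\hat X^\T$, that is, the matrices $\hat XQ$.

\emph{Part (c).} The assertions are unchanged by a global rotation of $\hat X$. By (b) we may therefore use the run with $\mu_t=1/n$, for which $|\hat X-\one|=O(\ep)$. By \eqref{eq:sgn}, the element $\sgn\sJ[\hat X]=\one Q$ is within $O(\ep)$ of $\one$. Write $X=\hat XQ^\T=\one+H$. Then $|H|=O(\ep)$, which is the first assertion. Also $\|H\|_F=\dF(\hat X,Z)$, and $\sJ[H]$ is symmetric by the choice of $Q$.

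Orthogonality gives $H+H^*=-H^*H$. Stationarity says that $X^*R=R+H^*R$ is symmetric, where now
\[
R=R(X)=H-\sJ[H]-\sE[\one]-\sE[H],\qquad |R|=O(\ep).
\]
Since $\Omega=\sk\sE[\one]$, these two identities yield
\[
H-\Omega=\sk\big(\sE[H]-H^*R\big)-\tfrac12H^*H .
\]
The right side has adapted norm $O(\ep^2)$. By \eqref{eq:ideal} and $\|\sE\|\le\ep$, it has Frobenius norm $O(\ep)\|H\|_F$. The other two assertions follow.

Finally, \eqref{eq:new} follows from (a) with $\gamma=1$, from (c), and from $\|\cdot\|_F\le\sqrt{nd}\,\|\cdot\|_\infty$. \qed

\section{Discussion}
One Newton--Schulz step per iteration is enough to solve \eqref{eq:ls} exactly. For a wide class of noise laws it does so up to the order at which blockwise consistent estimation becomes impossible in the Gaussian model. The adapted norm is built from the noise alone, so it may also be useful for other iterations composed of blockwise products and multiplications by $A$.

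Several questions remain. We have not determined the best constant $c$. Proposition \ref{pr:lower} concerns blockwise recovery, and it does not exclude that \eqref{eq:ls} can be solved at higher noise levels. The cube root in \eqref{eq:delta} is responsible for the condition $np\ge\ell^4$ in Corollary \ref{cor:missing}, which we do not expect to be sharp. Finally, the proof uses the spectral initialization and the independence of different pairs.

\section{Technical lemmas}
The first three lemmas collect known facts.

\begin{lemma}\label{le:gauss}
Let $g,g'$ be independent standard Gaussian vectors of the same dimension, and let $f$ be a polynomial map into a finite-dimensional normed space.
\begin{itemize}
\item[(i)] {\rm(\cite[Theorem 2.2]{Pisier})} For $p\ge1$, $\E\|f(g)-\E f(g)\|^p\le(\pi/2)^p\,\E\|\partial_{g'}f(g)\|^p$, where $\partial_h$ is the derivative in the direction $h$.
\item[(ii)] {\rm(Gaussian Poincar\'e inequality \cite{BLuM})} If the norm is Euclidean and $(h_a)$ is an orthonormal basis, then $\E\|f(g)-\E f(g)\|^2\le\sum_a\E\|\partial_{h_a}f(g)\|^2$.
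\item[(iii)] Let $M_1,\dots,M_n$ be centered, jointly Gaussian $a\times a$ matrices whose joint covariance is at most $s^2I$. Then for $p\ge1$,
\[
\big(\E\max_i\|M_i\|^p\big)^{1/p}\le Cs\,(\sqrt a+\sqrt{\log n}+\sqrt p).
\]
\end{itemize}
\end{lemma}
For (iii), adding an independent Gaussian and using Jensen's inequality reduces to covariance $s^2I$. One then integrates the bound $\PP(\|M_i\|>s(2\sqrt a+x))\le e^{-x^2/2}$ \cite{DS} after a union bound.

\begin{lemma}[\cite{PT}]\label{le:cumulant}
Let $x$ be a finite-dimensional random vector with all moments, and let $\Pi_k$ be the set of partitions of $\{1,\dots,k\}$. The cumulant tensors of $x$ satisfy
\[
\kappa_k(x)=\sum_{\pi\in\Pi_k}(-1)^{|\pi|-1}(|\pi|-1)!\bigotimes_{S\in\pi}\E x^{\otimes|S|},\qquad
\E x^{\otimes k}=\sum_{\pi\in\Pi_k}\bigotimes_{S\in\pi}\kappa_{|S|}(x),
\]
where the factor indexed by $S$ occupies the positions in $S$. Cumulants are additive over independent summands. They are shift invariant for $k\ge2$, and they vanish for $k\ge3$ if $x$ is Gaussian.
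\end{lemma}

\begin{lemma}\label{le:latala}
Let $W$ be a $d\times d$ matrix with independent centered entries $w_{ab}$ and $\E w_{ab}^4\le16$. Then $\E\|W\|\le C\sqrt d$ {\rm\cite{Latala}}. Moreover, for $p\ge2$ {\rm\cite[Theorem 6.20]{LT}},
\[
(\E\|W\|^p)^{1/p}\le Cp\,\big(\E\|W\|+(\E\max|w_{ab}|^p)^{1/p}\big).
\]
\end{lemma}

Call an $nd\times nd$ matrix \emph{tame} if its action on $\mathcal B$ increases neither $\|\cdot\|_\infty$ nor $\|\cdot\|_F$. For instance, $\sJ$ is tame. Define the compact convex sets
\[
\mathcal T_k=\conv\{\sK_1\otimes\dots\otimes\sK_k:\ \sK_j\text{ tame}\},\qquad
\mathcal C_k=\conv\{M_1\otimes\dots\otimes M_k:\ \|M_j\|\le1\},
\]
where the $M_j$ are $d\times d$. Both sets are symmetric about the origin. For a pair $e=\{i,j\}$ with $i<j$, let $\iota_e(M)$ be the $nd\times nd$ matrix with $M$ in block $(i,j)$, $M^\T$ in block $(j,i)$, and zeros elsewhere. The next lemma says that a sum over all $\binom n2$ pairs costs only a factor $n$.

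\begin{lemma}\label{le:matching}
If $\theta_e\in\mathcal C_k$ for every pair $e$, then $\sum_e\iota_e^{\otimes k}(\theta_e)\in n\mathcal T_k$.
\end{lemma}
\begin{proof}
Sorting the pairs by $i+j$ modulo $n$ splits them into $n$ matchings. It suffices to show that the sum over one matching $\mathcal M$ lies in $\mathcal T_k$. By convexity we may assume that $\theta_e=M_{e,1}\otimes\dots\otimes M_{e,k}$ with $\|M_{e,j}\|\le1$.

Independently for each $e$, draw $(\epsilon_{e,1},\dots,\epsilon_{e,k})$ uniformly among the sign vectors with product $1$. Any proper subset of these $k$ signs is independent and uniform. Hence $\E\prod_j\epsilon_{e_j,j}$ equals $1$ if $e_1=\dots=e_k$ and $0$ otherwise. Therefore
\[
\sum_{e\in\mathcal M}\iota_e^{\otimes k}(\theta_e)=\E\,\sK_1\otimes\dots\otimes\sK_k,\qquad\sK_j=\sum_{e\in\mathcal M}\epsilon_{e,j}\,\iota_e(M_{e,j}).
\]
Each block row and block column of $\sK_j$ contains at most one nonzero block, and that block has norm at most $1$. So $\sK_j$ is tame.
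\end{proof}

\section{Appendix A: Proof of Lemma \ref{le:contract}}\label{sec:contract}
Here $O(x)$ denotes an element of adapted norm at most $Cx$. We omit the argument $X$ from $R,P,D,r$. Since $R=(I_{nd}-\sJ)[X-\one]-\sE[X]$, we have $|R|\le2\eta+\ep(1+\eta)\le4\eta$. Hence $P$ and $D$ are $O(\eta)$, and $r\lesssim\eta$.

\emph{The gradient step.} Let $V=\sk(X^*R)$. Every block of $\sJ[X^*R]$ equals the symmetric matrix $X^\T(I_{nd}-\sA)X/n$. Therefore
\begin{equation}\label{eq:V}
V^*=-V,\qquad\sJ[V]=0 .
\end{equation}
From $X^*X=\one+D$ we get $X^*P=V-\frac12DR^*X=V+O(\eta r)$. Since $P-X^*P=O(\eta r)$, also
\begin{equation}\label{eq:PV}
P=V+O(\eta r).
\end{equation}
For $F_0=X-\alpha P$ it follows that
\[
D(F_0)=D-\alpha(X^*P+P^*X)+\alpha^2P^*P=D+O(\eta r).
\]

\emph{The Newton--Schulz steps.} Let $F_{j+1}=\mathcal S(F_j)$. The identities \eqref{eq:ns} hold in $\mathcal B$. For small $c_1$ they give $|D(F_j)|\le|D(F_0)|^{2^j}$ and
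\[
|F_j|\le|F_0|\prod_{i<j}\big(1+|D(F_i)|/2\big)\le2 .
\]
All steps after the first thus move the point by $O(r^2)$ in total. Uniformly in $1\le k\le\infty$,
\[
X^+=F_0-\tfrac12F_0D(F_0)+O(r^2),\qquad D(X^+)=O(r^2)=O(\eta r).
\]
By \eqref{eq:PV}, the increment is
\begin{equation}\label{eq:H}
H:=X^+-X=-\alpha V-\tfrac12D+O(\eta r).
\end{equation}
In particular $|H|\lesssim r$.

\emph{The new gradient.} We have $R(X^+)=R+R'$ with $R'=H-\sJ[H]+O(\eta r)$. Since $|R|\le4\eta$ and $X^+=\one+O(\eta)$,
\[
X^+R^*X^+-XR^*X=O(\eta r),\qquad X^+R'^*X^+=R'^*+O(\eta r).
\]
Thus $P(X^+)=P+\sk(H-\sJ[H])+O(\eta r)$. The elements $D$ and $\sJ[D]$ are symmetric, so \eqref{eq:V}, \eqref{eq:PV} and \eqref{eq:H} give
\[
P(X^+)=P-\alpha V+O(\eta r)=(1-\alpha)P+O(\eta r).
\]
Together with $D(X^+)=O(\eta r)$, this proves the lemma. \qed

\section{Appendix B: Proof of Lemma \ref{le:trees}}\label{sec:trees}
We first treat Gaussian noise, allowing deterministic tame matrices in some of the boxes. We then show that, in a moment computation, the rest of the noise acts like a mixture of tame matrices.

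\subsection{Gaussian trees}
Let $g=(g_e)$ be independent standard Gaussian $d\times d$ matrices indexed by the pairs. With $\Sigma_e$ from (A2), put
\[
\sG=\sG(g)=\frac1n\sum_e\iota_e(\Sigma_e^{1/2}g_e),\qquad s=\frac\sigma n,\qquad\lambda=\sqrt n\,(\sqrt d+\sqrt\ell),\qquad q=12\ell .
\]
Here $\Sigma_e^{1/2}$ acts on the vectorization of $g_e$. Note that $s\lambda\le\delta$. Lemma \ref{le:gauss}(iii), applied to the upper triangular part of $\sG$, gives
\begin{equation}\label{eq:Gnorm}
(\E\|\sG\|^q)^{1/q}\le Cs(\sqrt{nd}+\sqrt q)\le C\delta .
\end{equation}

\begin{lemma}\label{le:gtree}
Let $X$ be the value of a tree in which $m\le6\ell$ boxes contain $\sG$ and the others contain deterministic tame matrices. Then $\E\|X\|_\infty\le(C_4\delta)^m$ for an absolute constant $C_4$.
\end{lemma}
\begin{proof}
For a direction $h=(h_e)$ with Euclidean norm $\|h\|_2$, define
\[
[h]=\Big(\sum_i\Big(\sum_{e\ni i}\|h_e\|_F\Big)^2\Big)^{1/2}.
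\]
Then $[h]\le\sqrt{2n}\,\|h\|_2$, and $[h]=\sqrt2\,\|h\|_2$ if $h$ is supported on one pair. Also
\begin{equation}\label{eq:Gh}
\|\sG(h)[X]\|_F\le s\,[h]\,\|X\|_\infty\qquad(X\in\mathcal B).
\end{equation}
For a polynomial map $g\mapsto X\in\mathcal B$ define the random variables
\[
b(X)=\sup_{[h]\le1}\|\partial_hX\|_F,\qquad N(X)=\|X\|_\infty+\lambda\,b(X).
\]
We prove the stronger bound
\begin{equation}\label{eq:induct}
\|N(X)\|_{L^{q/m}}\le(C_4\delta)^m
\end{equation}
by induction on the number of operations, where $L^{q/0}=L^\infty$.

We have $N(\one)=1$. The involution and deterministic tame matrices do not increase $N$. By the Leibniz rule and \eqref{eq:ideal}, $N(XX')\le N(X)N(X')$, so H\"older's inequality handles products. It remains to consider $X=\sG[U]$, where $U$ contains $m-1$ copies of $\sG$. Put $p=q/m\ge2$ and $a=\|N(U)\|_{L^{q/(m-1)}}$. We bound the derivative, the fluctuation and the mean of $X$.

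\emph{Derivative.} Since $\partial_hX=\sG(h)[U]+\sG[\partial_hU]$, inequality \eqref{eq:Gh} gives $\lambda b(X)\le(\delta+\|\sG\|)N(U)$. By \eqref{eq:Gnorm} and H\"older's inequality,
\begin{equation}\label{eq:der}
\|\lambda b(X)\|_{L^p}\le C\delta a .
\end{equation}

\emph{Fluctuation.} Given $g$, the element $\partial_{g'}X$ is centered Gaussian with covariance at most $2n\,b(X)^2I$. Parts (i) and (iii) of Lemma \ref{le:gauss}, together with $p\le12\ell$, give
\begin{equation}\label{eq:fluct}
\big(\E\|X-\E X\|_\infty^p\big)^{1/p}\le C\sqrt n\,(\sqrt d+\sqrt{\log n}+\sqrt p)\,\|b(X)\|_{L^p}\le C\delta a .
\end{equation}

\emph{Mean.} Fix $i$ and unit vectors $u,v\in\R^d$. Then $u^\T X_iv=\langle\xi,Uv\rangle$, where $\xi=(\sG_{ij}^\T u)_{j\le n}\in\R^{nd}$. Every coordinate of $\xi$ has variance at most $s^2$, so $\E\|\xi\|_2^2\le s^2nd$.

For $j\ne i$, the vector $\sG_{ij}^\T u$ is a linear function of $g_{\{i,j\}}$ of rank at most $d$. Hence $\xi$ depends only on the coordinates of $g$ along at most $nd$ orthonormal directions, each supported on one pair. Let $\E'$ integrate over these coordinates. Then $\E'U$ is independent of the centered vector $\xi$. Lemma \ref{le:gauss}(ii), applied conditionally on the other coordinates, gives $\E\|U-\E'U\|_F^2\le2nd\,\E b(U)^2$. Therefore
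\[
|\E\,u^\T X_iv|=|\E\langle\xi,(U-\E'U)v\rangle|\le\sqrt2\,s\,nd\,\|b(U)\|_{L^2}\le\sqrt2\,\delta a,
\]
where the last step uses $nd\le\lambda^2$. So $\|\E X\|_\infty\le\sqrt2\,\delta a$.

Adding this to \eqref{eq:der} and \eqref{eq:fluct} gives $\|N(X)\|_{L^p}\le C_4\delta a$ with an absolute constant $C_4$. This proves \eqref{eq:induct}.
\end{proof}

We enlarge $C_4$, if necessary, so that it is at least the constant in \eqref{eq:Gnorm}.

\subsection{From Gaussian to general noise}
\begin{lemma}\label{le:compare}
Let $\Phi$ be a real multilinear form in $M\le6\ell$ matrices of size $nd\times nd$. Suppose that $|\E\Phi|\le nd\,(C_4\delta)^m$ whenever $m$ of the arguments equal $\sG$ and the others are deterministic and tame, for every $0\le m\le M$. Then, with $C_5=C_4+24$,
\[
|\E\,\Phi(\sE,\dots,\sE)|\le e^{2\ell}(C_5\delta)^M .
\]
\end{lemma}
\begin{proof}
Put $\kappa_k'=\kappa_k(\sE)-\kappa_k(\sG)$. We first show that $\kappa_k'\in w_k\mathcal T_k$, where
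\[
w_1=\beta,\qquad w_2=\tau^2/n,\qquad w_k=2^kk!\,\nu^2L^{k-2}n^{1-k}\quad(k\ge3).
\]
By independence, $\kappa_k'=n^{-k}\sum_e\iota_e^{\otimes k}(\theta_{e,k})$, where
\[
\theta_{e,1}=\E\Delta_e,\qquad\theta_{e,2}=\E\,B_e\otimes B_e,\qquad\theta_{e,k}=\kappa_k(\Delta_e-\E\Delta_e)\quad(k\ge3).
\]
Any random $d\times d$ matrix $B$ with $\E\|B\|^j<\infty$ satisfies $\E B^{\otimes j}\in(\E\|B\|^j)\,\mathcal C_j$. Thus $\theta_{e,1}\in\beta\mathcal C_1$ and $\theta_{e,2}\in\tau^2\mathcal C_2$. For $k\ge3$, $\theta_{e,k}=0$ in the Gaussian case. Otherwise we use the first formula of Lemma \ref{le:cumulant}, in which partitions with a singleton contribute nothing. By (A3) and $\nu\le L$, it gives $\theta_{e,k}\in c_k\mathcal C_k$ with
\[
c_k=\nu^2L^{k-2}\sum_{\pi\in\Pi_k}|\pi|!\prod_{S\in\pi}|S|!=2^{k-1}k!\,\nu^2L^{k-2}.
\]
Indeed, the sum counts the ways to order $k$ objects and cut the ordering into consecutive pieces. Lemma \ref{le:matching} now gives $\kappa'_k\in w_k\mathcal T_k$.

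Next insert $\kappa_k(\sE)=\kappa_k(\sG)+\kappa_k'$ in the second formula of Lemma \ref{le:cumulant} and expand. Group the terms by the set $I\subseteq\{1,\dots,M\}$ of positions occupied by factors $\kappa'$. The remaining positions sum to $\E\sG^{\otimes(M-|I|)}$. If $|I|=j$, the tensor in the positions $I$ lies in $v_j\mathcal T_j$, where
\[
v_j=\sum_{\pi\in\Pi_j}\prod_{S\in\pi}w_{|S|},\qquad v_0=1 .
\]
The hypothesis on $\Phi$ therefore yields
\begin{equation}\label{eq:binom}
|\E\,\Phi(\sE,\dots,\sE)|\le nd\sum_{j=0}^M\binom Mj(C_4\delta)^{M-j}v_j .
\end{equation}

By the exponential formula, $\sum_jv_jx^j/j!=\exp(\sum_kw_kx^k/k!)$. Take $x=\ell/(4\delta)$. By \eqref{eq:delta} we have $2Lx/n\le1/2$, and
\[
\sum_{k\ge1}\frac{w_kx^k}{k!}\le\beta x+\frac{\tau^2x^2}{2n}+\frac{16\nu^2Lx^3}{n^2}\le\frac\ell4+\frac\ell{32}+\frac\ell4\le\ell .
\]
Hence $v_j\le e^\ell j!\,x^{-j}\le e^\ell(24\delta)^j$ for $j\le6\ell$. Substituting this in \eqref{eq:binom} and using $nd\le e^\ell$ proves the lemma.
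\end{proof}

\subsection{Completion of the proof}
Trees of degree zero have value $\one$. Let $T$ have degree $1\le m\le2\ell$, and put $p=\lceil\ell/m\rceil$. Then $T'=(T^*T)^p$ is a tree of degree $M=2pm\in[2\ell,6\ell]$. By Lemma \ref{le:gtree}, the form
\[
\Phi(\sK_1,\dots,\sK_M)=\sum_{i=1}^n\tr\,T'(\sK_1,\dots,\sK_M)_i
\]
satisfies the hypothesis of Lemma \ref{le:compare}. Moreover $\Phi(\sE,\dots,\sE)\ge\|T(\sE)\|_\infty^{2p}$. For $K\ge1$, Markov's inequality gives
\[
\PP\big(\|T(\sE)\|_\infty>(KC_5\delta)^m\big)\le e^{2\ell}K^{-M}\le(e/K)^{2\ell}.
\]
The form $\tr(\sK_1\cdots\sK_{2\ell})$ also satisfies that hypothesis, by \eqref{eq:Gnorm} and because tame matrices have operator norm at most $1$. In the same way, $\PP(\|\sE\|>KC_5\delta)\le(e/K)^{2\ell}$.

It remains to count trees. Replace every subtree of degree zero by $\one$, and delete the factors $\one$ from products. Then reduce each chain of operations $*$ and $\sJ$ to at most two symbols, using that they commute, that $X^{**}=X$ and that $\sJ^2=\sJ$. None of this changes the value of the tree. Every leaf now lies directly under a box, so there are at most $m$ leaves and $m-1$ products. The reduced tree has at most $m+3(2m-1)\le14\ell$ symbols. In prefix notation it is a string over five letters, so there are at most $6^{14\ell}$ reduced trees.

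The total failure probability is at most $(6^{14\ell}+1)(e/K)^{2\ell}$. For a large absolute constant $K$ this is at most $e^{-10\ell}\le(nd)^{-10}$. Lemma \ref{le:trees} follows with $C_2=KC_5$. \qed

\section{Appendix C: Proofs of the corollaries and the lower bounds}\label{sec:cor}

\subsection{Proof of Corollary \ref{cor:univ}}
Since $\ell\le\log n+d$, the second term of \eqref{eq:delta} is at most $2\delta_*$. This proves (i). In the other two cases $\ell^4\lesssim n$.

(ii) The hypothesis implies $\Cov(W_{ij})\preceq I_{d^2}$, so we take $\beta=\tau=0$. A $1/4$-net of the unit sphere gives $\PP(\|W_{ij}\|>2x)\le2\cdot9^{2d}e^{-x^2/2}$, and hence
\begin{equation}\label{eq:subg}
(\E\|W_{ij}\|^k)^{1/k}\le C(\sqrt d+\sqrt k).
\end{equation}
So (A3) holds with $\nu=L=C\sigma\sqrt d$. The last two terms of \eqref{eq:delta} add up to at most
\[
C\sigma\sqrt{d/n}\,\big((\ell^4/n)^{1/6}+(\ell^2/n)^{1/2}\big)\lesssim\delta_* .
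\]

(iii) Put $x_0=\sqrt{nd}/\ell^2\gtrsim\sqrt d$, and replace every entry $w$ by $w1_{\{|w|\le x_0\}}$. This changes the data only on the additional failure event, so it suffices to treat the truncated model. The truncated entries have variance at most $1$ and mean at most $x_0^{-3}$ in absolute value. We may thus take $\tau=0$ and
\[
\beta=\sigma dx_0^{-3}=\sigma\sqrt{d/n}\cdot\ell^6/(nd)\lesssim\delta_* .
\]
Let $\bar W$ be a truncated block minus its mean. Its entries have fourth moments at most $16$ and are bounded by $2x_0$. Also $\E\max|\bar w_{ab}|^4\le16d^2$. Lemma \ref{le:latala} gives $\E\|\bar W\|^4\lesssim d^2$ and $(\E\|\bar W\|^p)^{1/p}\lesssim px_0$ for $p\ge2$. By the Cauchy--Schwarz inequality, for $k\ge2$,
\[
\E\|\bar W\|^k\le(\E\|\bar W\|^4)^{1/2}(\E\|\bar W\|^{2k-4})^{1/2}\le Cd\,(Ckx_0)^{k-2}.
\]
Since $k^k\le e^kk!$, condition (A3) holds with $\nu\lesssim\sigma\sqrt d$ and $L\lesssim\sigma x_0$. The last two terms of \eqref{eq:delta} are then $O(\sigma\sqrt{d/n})$. \qed

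\subsection{Proof of Corollary \ref{cor:missing}}
(i) Let $\xi$ indicate that the pair is observed. After rescaling,
\[
\Delta_{ij}=(\xi/p-1)Z_iZ_j^\T+\xi\sigma W_{ij}/p .
\]
The two summands are centered and uncorrelated. Taking the first as $B_{ij}$, condition (A2) holds with $\tau=p^{-1/2}$ and with $\sigma p^{-1/2}$ in place of $\sigma$. By \eqref{eq:subg}, (A3) holds with $\nu=C(1+\sigma\sqrt d)p^{-1/2}$ and $L=C(1+\sigma\sqrt d)/p$. Since $np\ge\ell$, the last two terms of \eqref{eq:delta} are at most $C(1+\sigma\sqrt d)(\ell/np)^{2/3}$. This gives the stated bound. If $np\ge\ell^4$, then $(\ell/np)^{2/3}\le(np)^{-1/2}$.

(ii) Let $\zeta$ and $\zeta'$ indicate a correct and a corrupted observation, and let $U$ be Haar distributed on $\Od$. Then
\[
\Delta_{ij}=\Big(\frac\zeta{pq}-1\Big)Z_iZ_j^\T+\frac{\zeta'U}{pq},\qquad\E U=0,\qquad\Cov(U)=I_{d^2}/d .
\]
The summands are again centered and uncorrelated, so (A2) holds with $\tau^2=1/(pq)$ and $\sigma^2=1/(dpq^2)$. Since $\E\|\Delta_{ij}\|^k\le2^kp\,(pq)^{-k}$, (A3) holds with $\nu=2/(q\sqrt p)$ and $L=2/(pq)$. For $np\ge\ell^4$, each of the last two terms of \eqref{eq:delta} is at most $2(npq^2)^{-1/2}$. The final assertion follows from $\ell/(npq)\le(npq^2)^{-1/2}$ and $\ell\le\log n+d$. \qed

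\subsection{Proof of Proposition \ref{pr:lower}}
(i) Let $\mathcal U$ be a $1/2$-separated set of unit vectors orthogonal to $e_1$ with $\log|\mathcal U|\gtrsim d$. Put
\[
K=n|\mathcal U|,\qquad\varphi=\min\Big\{1,\ \sigma\sqrt{\log K/(4n)}\Big\}\gtrsim\min\{1,\delta_*\}.
\]
For $i\le n$ and $u\in\mathcal U$, let $Z^{i,u}$ have all blocks equal to $I_d$ except the $i$th. That block is the rotation in the plane of $e_1$ and $u$ that sends $e_1$ to $e_1\cos\varphi+u\sin\varphi$.

Two distinct configurations $Z,Z'$ of this family differ by at least $\frac12\sin\varphi$ in operator norm in some block, and they both equal $I_d$ in another block. Hence $\|Z-Z'Q\|_\infty\ge\frac14\sin\varphi$ for every $Q\in\Od$. An estimate with error below $\frac18\sin\varphi$ therefore identifies $(i,u)$.

The Kullback--Leibler divergence of the law of the data under $Z^{i,u}$ from its law under $\one$ is
\[
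\frac{(n-1)\,\|Z_i^{i,u}-I_d\|_F^2}{2\sigma^2}\le\frac{n\varphi^2}{\sigma^2}\le\frac{\log K}4 .
\]
By Fano's inequality, every test among the $K$ hypotheses has average error probability at least $1-\frac14-\log2/\log K\ge\frac12$.

(ii) By symmetry of the noise, assume $Z=\one$. Let $I=\{1,\dots,\lfloor n/2\rfloor\}$ and $x=n/\sigma$. The sums $S_i=\sum_{j\notin I}W_{ij}$, $i\in I$, are independent. L\'evy's inequality for symmetric summands \cite{LT} gives
\[
\PP(S_i<-x)\ge\tfrac14\,\PP\big(\max_{j\notin I}|W_{ij}|>x\big)\gtrsim\min\{1,nx^{-a}\}.
\]
Since $n^2x^{-a}\to\infty$, with probability $1-o(1)$ some $i\in I$ has $S_i<-x$. Take the first such $i$. Given all the $S_j$, the sum $\sum_{j\in I\setminus\{i\}}W_{ij}$ is symmetric, so it is nonpositive with probability at least $1/2$. In that case $\sum_{j\ne i}A_{ij}<0$, and changing the sign of the $i$th coordinate of $\pm Z$ strictly decreases the objective in \eqref{eq:ls}. \qed

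\end{document}
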